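# The Memory of Generalized Bundle Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix the current point of a Bundle method and a strongly coercive convex stabilizing term $D$. How many cuts must be stored for the Null Steps to solve the stabilized problem? We show that the answer is governed by the flat pieces of the graph of $D$. In $\mathbb R^n$, let $r$ be the largest dimension of a subdifferential of $D^*$. Then $r+1$ cuts suffice for every Lipschitz convex function, $r$ cuts do not if the trial points are extreme solutions of the master problem, and $r-1$ cuts do not for any deterministic method. The theory is quantitative and extends to reflexive Banach spaces. For an equi-coercive family of stabilizing terms, deterministic methods can work on Lipschitz functions with bounded memory and a uniform iteration bound if and only if the family is $k$-rotund for some $k$. The least memory is then the least such $k$, or one less. For squared norms, $k$-rotundity is Sullivan's $k$-uniform rotundity.

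**Keywords:** NonDifferentiable Optimization, Bundle methods, aggregation, $k$-uniform rotundity

## 0. Introduction

A Bundle method with a quadratic stabilizing term can forget almost everything. It is enough to carry one aggregate cut from each iteration to the next, whatever the number of variables [Ki83]. Convergence rates for such compressed methods are by now well studied [DR17] [DG23] [LZ26].

Frangioni [Fr98] replaced the quadratic by a general convex function $D$. One aggregate cut is still enough when the conjugate $D^*$ is differentiable [Fr02]. For nondifferentiable $D^*$ it can fail, and [Fr98, §3] resorts to a strategy that puts no bound on the size of the Bundle. This leaves two regimes, one cut and unboundedly many, with nothing in between. We ask how many cuts a *given* stabilizing term needs.

Rules for dropping cuts have a long history [To70] [EZ71]. Bounds in terms of the dimension $n$ are available for exchange algorithms [CL78] [BNA14], and for Kelley's method on the sum of a strongly convex function and a Lovász extension [ZGU18]. On the dual side, restricted simplicial decomposition [HLV87] has bounded memory for differentiable objectives, while the nondifferentiable version in [BY11] accumulates columns. We are not aware of earlier dimension-free bounds for Bundle methods with nondifferentiable $D^*$, or of lower bounds on their memory in terms of $D$.

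Call *flat* of $D$ any set $\partial D^*(z)$. Informally, $D$ is *$k$-rotund* if it is never almost flat on a thick $k$-dimensional simplex. For a fixed current point, a strongly coercive $D$ and Lipschitz convex objectives, we prove the following.

- If $D$ is $k$-rotund, a simple strategy converges with $k$ stored cuts. Its iteration bound depends on $D$ only through its coercivity and a modulus of rotundity (Theorem 3.8).
- In $\mathbb R^n$, methods that query extreme solutions of the master problem need exactly $r+1$ cuts, where $r$ is the largest dimension of a flat. No deterministic method works with fewer than $r$ (Theorem 4.5).
- For deterministic methods and equi-coercive families, bounded memory with a dimension-free iteration bound is equivalent to $k$-rotundity for some $k$ (Theorem 4.6). This determines the memory to within one cut. The count is exact for methods that query extreme solutions, if one requires the memory to suffice also for small perturbations of $D$ (Theorem 4.7).

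For instance, a truncated Euclidean norm penalty needs two cuts in every dimension, whereas a Euclidean trust region of fixed radius needs at least $n$. Our iteration bounds have large exponents, and we do not claim that they are sharp.

Several tools are borrowed. Lexicographic tie-breaking goes back to [DOW55] and resisting oracles to [NY83]. Volumes in normed spaces are used as in [Su79] [GS81]. The triangular matrix in Lemma 3.4 is in the spirit of the analysis of exchange algorithms without the Haar condition [CL78].

§1 defines the class of methods, and §2 introduces flats and rotundity. The algorithm is analysed in §3 and the lower bounds are proved in §4. Squared norms, Serious Steps and Lagrangean Duals are treated in §5, and §6 concludes.

We write $X$ for a real reflexive Banach space, the main example being $\mathbb R^n$. The value of $z\in X^*$ at $y\in X$ is $zy$. The norms of $X$ and $X^*$ are $\|\cdot\|$, and Euclidean norms are $|\cdot|$. The conjugate of $D$ is $D^*(z)=\sup_y\{zy-D(y)\}$.

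## 1. Bundle methods with limited memory

A *stabilizing term* is a closed convex function $D:X\to\mathbb R\cup\{+\infty\}$ with $D(0)<+\infty$ that is *strongly coercive*: $D(y)/\|y\|\to+\infty$ as $\|y\|\to\infty$. This is property P3 of [Fr98]. With the current point placed at the origin, a sequence of Null Steps aims at solving

$$(\Pi)\qquad v^*=\min_y\{\varphi(y)+D(y)\},$$

where $\varphi:X\to\mathbb R$ is convex and continuous.

A *cut* is a continuous affine minorant of $\varphi$. When called at $d$, the oracle returns a *tangent*, that is, a cut $a$ with $a(d)=\varphi(d)$. Any tangent may be returned, not necessarily the same one if a point is queried twice. A finite nonempty set $\beta$ of cuts defines the model $\varphi_\beta=\max_{a\in\beta}a$ and the *master problem*

$$(\Pi_\beta)\qquad v(\beta)=\min_y\{\varphi_\beta(y)+D(y)\}.$$

Its solution set is nonempty, convex and weakly compact.

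**Definition 1.1:** *an $M$-cut method starts from $\beta_1=\{a_0\}$, where $a_0$ is the tangent returned at $d_0=0$. At iteration $i\ge1$ it chooses a solution $d_i$ of $(\Pi_{\beta_i})$, obtains a tangent $a_i$ at $d_i$, and chooses*

$$\beta_{i+1}\subseteq \operatorname{conv}(\beta_i\cup\{a_i\}),\qquad 1\le|\beta_{i+1}|\le M .$$

*It is a* vertex method *if each $d_i$ is an extreme point of the solution set of $(\Pi_{\beta_i})$.*

The choices may depend on the whole history, since only the cuts are rationed. Classical aggregation for a quadratic $D$, which merges the stored cut with the new one, is a 1-cut method.

Put $v_i=v(\beta_i)$, and define the *gap* $G_i=\varphi(d_i)-\varphi_{\beta_i}(d_i)$. Then

$$v_i\le v^*\le\varphi(d_i)+D(d_i)=v_i+G_i .\tag{1.1}$$

We say that the method *solves* $(\Pi)$ if $\inf_iG_i=0$.

**Lemma 1.2:** *there is an* aggregate *cut $\bar a\in\operatorname{conv}\beta$ with $\min(\bar a+D)=v(\beta)$. Every solution of $(\Pi_\beta)$ minimizes $\bar a+D$.*

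**Proof:** at a solution $d$ we have $0\in\partial\varphi_\beta(d)+\partial D(d)$. Hence $d$ minimizes $\bar a+D$ for some convex combination $\bar a$ of the cuts active at $d$. The second claim follows from $\bar a\le\varphi_\beta$. ♦

## 2. Flats and rotundity

By strong coercivity, $D^*$ is finite everywhere. The *excess*

$$e_z(y)=D(y)+D^*(z)-zy\ \ge 0$$

is the height of the graph of $D$ above its supporting hyperplane of slope $z$. The *flat* of slope $z$ is $F(z)=\{y:e_z(y)=0\}=\partial D^*(z)$, and we set

$$r(D)=\sup_z\dim F(z).$$

Thus $r(D)$ measures both the largest flat of $D$ and the worst kink of $D^*$. It is zero in $\mathbb R^n$ exactly when $D^*$ is differentiable. If a cut $a$ has slope $-z$, then $e_z=a+D-\min(a+D)$.

For $L>0$, let $R_L$ be the least number $R\ge1$ such that $D(y)\le D(0)+L\|y\|+1$ implies $\|y\|\le R$. Since $D^*(z)\ge-D(0)$,

$$\|z\|\le L\ \text{ and }\ e_z(y)\le1\quad\Longrightarrow\quad\|y\|\le R_L.\tag{2.1}$$

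The *volume* of $y_0,\dots,y_k\in X$ is

$$V(y_0,\dots,y_k)=\sup\big\{\det[f_p(y_q-y_0)]_{p,q=1}^k: f_p\in X^*,\ \|f_p\|\le1\big\}.$$

It vanishes exactly when the points are affinely dependent. On a ball it is Lipschitz, with a constant depending only on $k$ and the radius.

**Definition 2.1:** *for $k\ge1$, the* modulus of $k$-rotundity *of $D$ is*

$$\delta_k(\eta,L)=\inf\Big\{\max_{0\le p\le k}e_z(y_p):\ \|z\|\le L,\ V(y_0,\dots,y_k)\ge\eta\Big\},$$

*with $\inf\emptyset=+\infty$. We call $D$ $k$-rotund if $\delta_k(\eta,L)>0$ for all $\eta,L>0$.*

**Observation 2.2:** *in $\mathbb R^n$, $D$ is $k$-rotund if and only if $r(D)<k$.*

**Proof:** a flat of dimension at least $k$ contains $k+1$ points with positive volume and zero excess. Conversely, suppose $\delta_k(\eta,L)=0$. A minimizing sequence $(z,y_0,\dots,y_k)$ has a cluster point by (2.1). The excess is jointly lower semicontinuous and $V$ is continuous, so the cluster point gives $k+1$ affinely independent points in one flat. ♦

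**Lemma 2.3:** *if any $k+1$ points of a nonempty set $\Sigma$ have volume less than $c^k$, with $c>0$, then there is an affine subspace of dimension at most $k-1$ at distance less than $c$ from every point of $\Sigma$.*

**Proof:** otherwise we can choose $y_0,\dots,y_k\in\Sigma$ so that each $y_p$, $p\ge1$, is at distance at least $c$ from the affine hull of its predecessors. The Hahn–Banach theorem gives $f_p$ of norm one with $f_p(y_q-y_0)=0$ for $q<p$ and $f_p(y_p-y_0)\ge c$. The resulting matrix is triangular, so $V\ge c^k$. ♦

Here are some examples in $\mathbb R^n$, with $t,\varrho>0$. In Ex. 2.3 the variables are split into $m$ blocks $d^1,\dots,d^m$.

| | $D(d)$ | $D^*(z)$ | $r(D)$ |
|---|---|---|---|
| Ex. 2.1 | strictly convex on its domain | differentiable | $0$ |
| Ex. 2.2 | $\lvert d\rvert/t$ if $\lvert d\rvert\le\varrho$, else $+\infty$ | $\varrho\max\{0,\lvert z\rvert-1/t\}$ | $1$ |
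| Ex. 2.3 | $\frac1{2t}(\sum_j\lvert d^j\rvert)^2$ | $\frac t2\max_j\lvert z^j\rvert^2$ | $m-1$ |
| Ex. 2.4 | $\frac1{2t}\lVert d\rVert_\infty^2$ | $\frac t2\lVert z\rVert_1^2$ | $n-1$ |
| Ex. 2.5 | $0$ if $\lvert d\rvert\le t$, else $+\infty$ | $t\lvert z\rvert$ | $n$ |

## 3. Convergence

Master problems may have several solutions, so we first fix a tie-breaking rule. Take a well-ordered family of functionals in $X^*$ that separates points; in $\mathbb R^n$, take the coordinates. Write $y\prec y'$ if the first functional that distinguishes the two points is smaller at $y$. This is a total order, and each set $\{y:y\preceq y'\}$ is convex.

Every nonempty weakly compact set has a first element: minimize the functionals in turn, taking intersections at limit stages. If the set is convex, that element is extreme, because the midpoint of two distinct points comes after one of them. Let $d(\beta)$ be the first solution of $(\Pi_\beta)$.

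```
⟨ fix k ≥ 1, ε ≥ 0 and tolerances τ_1, τ_2, ... > 0 ⟩;
β = { tangent at 0 };  j = 1;
repeat
    d = d(β);  a = tangent at d;                       /* oracle call */
    if( a(d) − φ_β(d) ≤ ε ) then stop;
    β = β ∪ { a };  d = d(β);  u = φ_β(d);
    ⟨ delete from β every b with u − b(d) > τ_j ⟩;     /* selection */
    if( |β| > k ) then                                 /* overflow */
        β = { aggregate cut of β };  j = j + 1;
```

*Figure 1: Null Steps with $k$ stored cuts*

This is a $k$-cut vertex method. The iterations that begin with the same value of $j$ form a *phase*. Cuts are labelled by their time of creation, so a deleted cut never returns. We will show that $v_i$ increases by a definite amount both in a phase that overflows and in a long stretch of a phase.

It is convenient to work with pairs $w=(y,u)\in\operatorname{dom}D\times\mathbb R$. The *value* of $w$ is $u+D(y)$. The *slack* of a cut $a$ at $w$ is $s_a(w)=u-a(y)$, and $w$ *satisfies* $a$ if $s_a(w)\ge0$.

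Order the pairs by value, break ties by the order of $y$, and denote this total order again by $\prec$. The sets $\{w:w\preceq w'\}$ are convex. Indeed, the value is convex, and if a proper convex combination of two pairs in the set has the value of $w'$, then both pairs have that value and the order on $X$ applies. The first pair satisfying all cuts of $\beta$ is

$$w(\beta)=\big(d(\beta),\varphi_\beta(d(\beta))\big).$$

We write $w_i=(d_i,u_i)=w(\beta_i)$.

**Lemma 3.1:** *selection does not change $w(\beta)$. The values $v_i$ are nondecreasing, and $w_i\prec w_{i+1}$ when $i$ and $i+1$ belong to the same phase.*

**Proof:** suppose that some $w'\prec w(\beta)$ satisfies the surviving cuts. The deleted cuts have positive slack at $w(\beta)$. Hence the points of the open segment from $w'$ to $w(\beta)$ that are close to $w(\beta)$ satisfy all of $\beta$ and precede $w(\beta)$, a contradiction.

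Within a phase, therefore, $w_{i+1}=w(\beta_i\cup\{a_i\})$. This pair satisfies $\beta_i$, and it differs from $w_i$ because $w_i$ violates $a_i$. Finally, aggregation preserves the value by Lemma 1.2. ♦

**Assumption 3.2:** *for some $R,L>0$, all master solutions computed in the run have norm at most $R$, and $\varphi$ is $L$-Lipschitz on a neighbourhood of the ball of radius $R$.*

**Lemma 3.3:** *Assumption 3.2 holds with $R=R_L$ if $\varphi$ is $L$-Lipschitz. It holds for every finite convex $\varphi$ if $X=\mathbb R^n$ and $D$ is finite near $0$.*

**Proof:** each master solution lies in $F(z)$, where $-z$ is the slope of the aggregate $\bar a$. The first claim follows from (2.1). For the second, Lemma 3.1 gives

$$v_1\le\min(\bar a+D)=\bar a(0)-D^*(z)\le\varphi(0)-D^*(z).$$

As $D$ is bounded above near $0$, the level sets of $D^*$ are bounded. So the slopes $z$ are bounded, and by (2.1) so are the master solutions. A finite convex function on $\mathbb R^n$ is Lipschitz on bounded sets. ♦

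In Lemmas 3.4–3.7, Assumption 3.2 is in force. We replace $\varphi(y)$ by $(\varphi(Ry)-\varphi(0))/(LR)$ and $D(y)$ by $D(Ry)/(LR)$, and scale $\varepsilon$ and the tolerances accordingly. Thus $R=L=1$ and $\varphi(0)=0$. In terms of the original data, the modulus becomes

$$\bar\delta(\eta)=\delta_k(R^k\eta,L)/(LR).$$

Every cut in the run is a convex combination of tangents at points of the unit ball. Therefore its slope has norm at most one, and

$$-3\le a(y)\le1\ \text{ for }\|y\|\le1,\qquad s_a(w_i)\ge-4,\qquad v^*-v_1\le G_1\le4.\tag{3.1}$$

We begin with overflows.

**Lemma 3.4:** *let $0<\varepsilon\le1$. Suppose that a phase consists of the iterations $h,\dots,l$, ends in an overflow, has all gaps greater than $\varepsilon$, and has tolerance $\tau\le(\varepsilon/(8k))^k$. Then*

$$v_{l+1}-v_h\ge\min\{\tau,\ \bar\delta((\varepsilon/8)^k)\}.$$

**Proof:** put $\pi=v_{l+1}-v_h$ and assume $\pi<\tau$. Let $\beta_h=\{b\}$, where $b$ has slope $-z$. Let $\hat w=(\hat d,\hat u)=w(\beta_l\cup\{a_l\})$, which has value $v_{l+1}$. For each $w=(d,u)$ among $w_h,\dots,w_l,\hat w$ we have

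$$s_b(w)+e_z(d)=u+D(d)-v_h\le\pi .$$

Hence $s_b(w)<\tau$, and $b$ survives every selection of the phase. It follows that $s_b(w)\ge0$, and so $e_z(d)\le\pi$.

The cuts causing the overflow are thus $b,a_{i_1},\dots,a_{i_k}$ with $h\le i_1<\dots<i_k\le l$. Put $c_p=a_{i_p}-b$. Then $c_p(d_{i_p})\ge G_{i_p}>\varepsilon$. At every later pair of the phase, $\hat w$ included, both $a_{i_p}$ and $b$ have slack in $[0,\tau]$, so $|c_p|\le\tau$ there.

Let $f_p$ be half the slope of $c_p$, so that $\|f_p\|\le1$, and let

$$A_{pq}=f_p(d_{i_q}-\hat d)=\tfrac12\big(c_p(d_{i_q})-c_p(\hat d)\big).$$

All entries are at most $2$ in absolute value, and those above the diagonal are at most $\tau$ in absolute value. The diagonal entries are at least $(\varepsilon-\tau)/2\ge\varepsilon/4$. Every permutation other than the identity uses an entry above the diagonal, so

$$V(\hat d,d_{i_1},\dots,d_{i_k})\ge\det A\ge(\varepsilon/4)^k-k!\,2^{k-1}\tau\ge\tfrac12(\varepsilon/4)^k\ge(\varepsilon/8)^k .$$

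These $k+1$ points have excess at most $\pi$. Hence $\pi\ge\bar\delta((\varepsilon/8)^k)$. ♦

The next three lemmas concern the iterations of a single phase. In them, $\tau\in(0,1]$ is any number not exceeding the tolerance of the phase, and $c=(\tau/16)^k$. A cut is *deleted at $i$* if it belongs to $\beta_{i-1}\setminus\beta_i$. Its slack at $w_i$ then exceeds $\tau$.

**Lemma 3.5:** *for iterations $h\le l$ of one phase there is $z$, with $\|z\|\le1$, such that $e_z(d_i)\le(5/\tau)^k(v_l-v_h)$ for $h\le i\le l$.*

**Proof:** let $\bar a=\sum_{a\in\beta_h}\theta_aa$ be the aggregate of $\beta_h$, and let $-z$ be its slope. Then $e_z(d_h)=0$. Put $\pi=v_l-v_h$, and let $W_i$ be the total weight of the cuts in $\beta_h\setminus\beta_i$. For $h<i\le l$, (3.1) gives

$$0\le e_z(d_i)=v_i-v_h-\sum_a\theta_as_a(w_i)\le\pi+4W_{i-1}-\tau(W_i-W_{i-1}).$$

Therefore $e_z(d_i)\le\pi+4W_{i-1}$ and

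$$\pi+4W_i\le(1+4/\tau)(\pi+4W_{i-1}).$$

The claim follows because $W_h=0$ and $W_i$ changes at most $k$ times. ♦

**Lemma 3.6:** *let $J$ be a finite interval of iterations of one phase, with first element $i$. There is $\tilde w_J\in\operatorname{conv}\{w_l:l\in J\}$ at which every cut of $\beta_i$ that is deleted during $J$ has slack at least $4c$.*

**Proof:** if there is no such cut, take $w_i$. Otherwise let the cuts be $b_1,\dots,b_m$, with $m\le k$, deleted at $l_1\le\dots\le l_m$. The slack of $b_q$ at $w_{l_p}$ is nonnegative for $p<q$, greater than $\tau$ for $p=q$, and at least $-4$ for $p>q$.

Put $\kappa=\tau/16$ and $\tilde w_J=\sum_p\lambda_pw_{l_p}$, with convex weights $\lambda_p$ proportional to $\kappa^{p-1}$. Then $\lambda_q\ge\kappa^{k-1}/2$ and $\sum_{p>q}\lambda_p\le2\kappa\lambda_q$. Hence

$$s_{b_q}(\tilde w_J)\ge\lambda_q(\tau-8\kappa)=\lambda_q\tau/2\ge4\kappa^k .\qquad ♦$$

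Now define

$$T=(300/\tau)^{k^3},\qquad \Delta=(\tau/5)^k\min\{1,\bar\delta(c^k)\}.$$

**Lemma 3.7:** *if $h\le l$ are iterations of one phase and $v_l-v_h<\Delta$, then $l-h+1\le T$.*

**Proof:** we first bound the size of separated sets in $K=\operatorname{conv}\{w_h,\dots,w_l\}$, for the norm $\|y\|+|u|$. By Lemma 3.5 and convexity, $e_z(y)<\bar\delta(c^k)$ for all $(y,u)\in K$. By Lemma 2.3, these $y$ lie at distance less than $c$ from an affine subspace $E$ of dimension at most $k-1$.

Take points of $K$ at mutual distances at least $4c$, and move each by less than $c$ into $E\times\mathbb R$. Their mutual distances are now at least $2c$, and at most $7$ by (3.1). Comparing volumes of balls in $E\times\mathbb R$ shows that there are at most $Q=\lfloor(8/c)^k\rfloor$ of them.

For an interval $I\subseteq\{h,\dots,l\}$, let $S(I)=\bigcap_{i\in I}\beta_i$. Define $T_k=1$ and $T_j+1=(Q+1)(T_{j+1}+1)$. We prove by downward induction on $j$ that

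$$|S(I)|\ge j\quad\Longrightarrow\quad|I|\le T_j .$$

For $j=k$, all the $\beta_i$ with $i\in I$ coincide, so $|I|=1$ by Lemma 3.1.

Let $j<k$, and suppose that $|S(I)|\ge j$ but $|I|>T_j$. Then $I$ contains $Q+1$ disjoint intervals $J$ of length $T_{j+1}+1$. By induction $|S(J)|\le j$. Since $S(J)\supseteq S(I)$, we get $S(J)=S(I)$.

Let $J'$ precede $J$, and let $i$ be the first element of $J$. By Lemma 3.1 and the convexity of the order, $\tilde w_{J'}\preceq w_{i-1}\prec w_i$. Thus $\tilde w_{J'}$ violates some cut $a\in\beta_i$. It satisfies every cut of $S(I)$, being a convex combination of pairs that do. Hence $a\notin S(J)$, which means that $a$ is deleted during $J$. Consequently

$$s_a(\tilde w_{J'})<0,\qquad s_a(\tilde w_J)\ge4c .$$

Slacks are 1-Lipschitz, so we have found $Q+1$ points of $K$ at mutual distances at least $4c$. This contradiction completes the induction.

Taking $j=0$ gives $l-h+1\le2(Q+1)^k\le2(9/c)^{k^2}\le T$. ♦

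We return to the original units.

**Theorem 3.8:** *let Assumption 3.2 hold.*

*(a) Let $0<\varepsilon\le LR$, put $\tau=(\varepsilon/(8kLR))^k$, and use the constant tolerance $\tau_j=LR\tau$. If $\delta=\delta_k(R^k(\tau/16)^{k^2},L)$ is positive, the algorithm stops, and the number of iterations with gap greater than $\varepsilon$ is at most*

$$(300/\tau)^{2k^3}\max\{1,LR/\delta\}.$$

*(b) If $D$ is $k$-rotund, $\varepsilon=0$, $\tau_j\to0$ and $\sum_j\tau_j=+\infty$, the algorithm solves $(\Pi)$.*

**Proof:** normalize as above. In (a), each completed phase increases $v_i$ by at least $\Delta$. This follows from Lemma 3.4, since $\Delta\le\tau$ and $c^k\le(\varepsilon/8)^k$. The total increase is at most $4$, so there are at most $1+4/\Delta$ phases.

By Lemma 3.7, a phase whose values span an interval of length $\pi$ has at most $T(1+\pi/\Delta)$ iterations. Summing over the phases gives at most $T(1+8/\Delta)\le9T/\Delta$ iterations. The stated bound follows from $9(5/\tau)^k\le T$.

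For (b), suppose that all gaps exceed some $\varepsilon'\in(0,1]$. By Lemma 3.7 every phase is finite, so there are infinitely many phases. By Lemma 3.4, for all large $j$ the $j$-th phase increases $v_i$ by at least $\min\{\tau_j,\bar\delta((\varepsilon'/8)^k)\}$. These increases have infinite sum, which contradicts (3.1). ♦

In (b) one may take $\tau_j=1/j$, so neither $L$, $R$ nor the modulus needs to be known. By (1.1), both $v_i$ and the best value of $\varphi+D$ found converge to $v^*$, or reach it.

## 4. Lower bounds

The idea is to hide the solution of $(\Pi)$ inside a flat, where a method with few cuts cannot query. We first put coordinates on a thick simplex.

**Lemma 4.1:** *let $q\ge1$, and let $\Sigma$ be the convex hull of points $y_0,\dots,y_q$ with norms at most $R$ and volume at least $\eta>0$. There is $\rho>0$, depending only on $q,\eta,R$, with the following property. For some linear map $P:X\to\mathbb R^q$ with $|Py|\le\|y\|$, bijective on $\operatorname{aff}\Sigma$, and some $x^*$ with $|x^*|\ge\rho$, the set $P\Sigma$ contains the closed ball of centre $x^*$ and radius $\rho$.*

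**Proof:** choose functionals $f_p$ giving a determinant at least $\eta/2$, and put $P=q^{-1/2}(f_1,\dots,f_q)$. The simplex $P\Sigma$ has diameter at most $2R$ and Lebesgue measure at least $\eta/(2\,q!\,q^{q/2})$. Its inradius is $q$ times its measure divided by its surface area, so it is at least some $2\rho(q,\eta,R)>0$. Take for $x^*$ the incentre moved by $\rho$ away from the origin. ♦

**Theorem 4.2:** *suppose that a flat $F(z)$ of dimension $q$ contains a simplex $\Sigma$ as in Lemma 4.1. Consider the polyhedral, $(\|z\|+\sqrt q)$-Lipschitz function*

$$\varphi(y)=-zy+\max\{\rho/2,\ \|Py-x^*\|_1\}.$$

*Every $q$-cut vertex method satisfies $v_i\le v^*-\rho/2$ for all $i\ge1$, and $\varphi(d_i)+D(d_i)\ge v^*+\rho/2$ for all $i\ge0$.*

**Proof:** we have $v^*=-D^*(z)+\rho/2$. Each cut is $-zy$ plus an affine function of $Py$. The master objective is therefore $e_z(y)+H(Py)$, where $H$ is a maximum of at most $q$ affine functions on $\mathbb R^q$.

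Let $d$ be a master solution with $|Pd-x^*|<\rho$. Some point of $\Sigma$ has the same image under $P$ and zero excess, so optimality forces $e_z(d)=0$. Since $P$ is bijective on $\operatorname{aff}F(z)$, the point $d$ lies in the relative interior of $F(z)$.

Requiring the linear parts of the pieces of $H\circ P$ to agree on a direction imposes at most $q-1$ linear equations. So they agree on some nonzero direction parallel to $F(z)$. Along it the master objective is affine near $d$, hence constant near $d$. Thus $d$ is not an extreme solution.

It follows that $|Pd_i-x^*|\ge\rho$ for all $i\ge1$, and this also holds for $d_0=0$. This proves the second inequality. It also shows that every tangent received has the form $-zy+g(Py-x^*)$. Evaluating the master objective at the point of $\Sigma$ with $Py=x^*$ gives $v_i\le-D^*(z)$. ♦

This argument says nothing about methods that break ties in other ways, or about terms that are only nearly flat. For these we use an oracle that always has some freedom in choosing the slope.

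**Lemma 4.3:** *put $\epsilon_i=8^{-i}/2$. Points $x_0,x_1,\dots\in\mathbb R^q$, presented one at a time, can be answered as follows. After seeing $x_i$ one names a number $\psi_i$ and a closed ball of radius $\epsilon_{i+1}$, from which any $g_i$ may be chosen. Whatever the choices, for all $i$ and $l$,*

$$|g_i|\le1,\qquad\psi_i\ge|x_i|/2,\qquad\psi_i-g_ix_i\le0,\qquad\psi_i+g_i(x_l-x_i)\le\psi_l .$$

**Proof:** we keep records $(x_j,\psi_j,g_j,\alpha_j)$, starting with the dummy record $(0,0,0,1)$. Before $x_i$ is presented, all records satisfy

$$\psi_l\ge\psi_j+g_j(x_l-x_j)+\alpha_j|x_l-x_j|,\qquad\alpha_j\ge\epsilon_i,\qquad|g_j|+\alpha_j\le1.\tag{4.1}$$

Write $\epsilon=\epsilon_i$ and define

$$\psi_i=\max_j\{\psi_j+g_j(x_i-x_j)+(\alpha_j-\epsilon/2)|x_i-x_j|\}.$$

Let $j$ attain the maximum. Choose a unit vector $\omega$ with $\omega(x_i-x_j)=|x_i-x_j|$, and put $\hat g=g_j+(\alpha_j-\epsilon/4)\omega$. For every old record $l$,

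$$\begin{aligned}\psi_i+\hat g(x_l-x_i)&=\psi_j+g_j(x_l-x_j)+(\alpha_j-\tfrac\epsilon4)\,\omega(x_l-x_j)-\tfrac\epsilon4|x_i-x_j|\\&\le\psi_l-\tfrac\epsilon4\big(|x_l-x_j|+|x_i-x_j|\big)\ \le\ \psi_l-\tfrac\epsilon4|x_l-x_i| .\end{aligned}$$

Name the ball of centre $\hat g$ and radius $\epsilon/8$. Given $g_i$ in it, add the record $(x_i,\psi_i,g_i,\epsilon/8)$ and decrease every old $\alpha$ by $\epsilon/2$. The two displays above, together with $|\hat g|\le1-\epsilon/4$, show that (4.1) holds again with $\epsilon_{i+1}$.

The $\alpha$ of the dummy record stays at least $1-\sum_i\epsilon_i/2>1/2$. The second and third claims are (4.1) with the dummy record as $j$ and as $l$ respectively. The other two are immediate from (4.1). ♦

**Theorem 4.4:** *let $q\ge2$, and let $\Sigma$ be as in Lemma 4.1, with $e_z\le\delta$ on $\Sigma$. Let $N\ge1$ satisfy $\delta\le\frac\rho2\,8^{-(N+1)^2}$, where $N=\infty$ is allowed if $\delta=0$. For every deterministic $(q-1)$-cut method there are a $(\|z\|+1)$-Lipschitz convex $\varphi$ and valid oracle answers such that, at every iteration $i\le N$,*

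$$v_i\le v^*-\rho/16,\qquad\varphi(d_i)+D(d_i)\ge v^*+\rho/16 .$$

**Proof:** when $d_i$ is queried, present $x_i=Pd_i-x^*$ to Lemma 4.3 and answer

$$a_i(y)=-zy+\psi_i+g_i(Py-x^*-x_i).$$

Every stored cut has slope $-z+P^*g$ for a unique $g\in\mathbb R^q$, its *reduced slope*. Fewer than $q$ cuts are stored, so some unit vector $\nu$ is orthogonal to all their reduced slopes. Choose $g_i$ in the named ball with $|\nu g_i|\ge\epsilon_{i+1}$.

Let $\gamma_i$ be the distance from $0$ to the convex hull of the reduced slopes of $\beta_i$. Then $\gamma_1\ge\epsilon_1$. If $\bar g$ is in this hull and $g=\lambda g_i+(1-\lambda)\bar g$ with $\lambda\in[0,1]$, then

$$|g|\ge|\nu g|\ge\lambda\epsilon_{i+1}\qquad\text{and}\qquad|g|\ge\gamma_i-2\lambda .$$

Use the first bound if $\lambda\ge\gamma_i/3$ and the second otherwise. This gives $\gamma_{i+1}\ge\gamma_i\epsilon_{i+1}/3$, and by induction $\gamma_i\ge8^{-(i+1)^2}$.

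By Lemma 1.2, $d_i$ minimizes $e_z(y)+\bar g(Py-x^*)$ for some $\bar g$ with $|\bar g|\ge\gamma_i$. Compare it with the point $y\in\Sigma$ such that $Py-x^*=-\rho\bar g/|\bar g|$. We obtain $\bar gx_i\le\delta-\rho|\bar g|$. For $1\le i\le N$ this yields

$$|x_i|\ge\rho-\delta/\gamma_i\ge\rho/2,\qquad\text{so}\qquad\psi_i\ge\rho/4 .$$

The same bound on $\psi_0$ follows from $|x^*|\ge\rho$.

Now define

$$\varphi(y)=\max\Big\{-zy+\rho/8,\ \sup_{0\le i\le N}a_i(y)\Big\}.$$

By Lemma 4.3 and $\psi_i\ge\rho/4$, this function is finite, convex and $(\|z\|+1)$-Lipschitz, and each $a_i$ is a tangent at $d_i$.

At the point of $\Sigma$ with $Py=x^*$, every $a_i(y)$ is at most $-zy$. Hence $v_i\le-D^*(z)+\delta$, and

$$-D^*(z)+\rho/8\le v^*\le-D^*(z)+\rho/8+\delta .$$

On the other hand, $\varphi(d_i)+D(d_i)\ge-D^*(z)+\rho/4$. Both claims follow from $\delta\le\rho/16$. ♦

We can now answer the question of §0, first for a single term in finite dimension.

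**Theorem 4.5:** *let $D$ be a stabilizing term on $\mathbb R^n$, and let $r=r(D)$.*

*(a) An $(r+1)$-cut vertex method solves $(\Pi)$ for every Lipschitz convex $\varphi$, and for every finite convex $\varphi$ if $D$ is finite near $0$.*

*(b) If $r\ge1$, there is a polyhedral $\varphi$ on which every $r$-cut vertex method fails.*

*(c) If $r\ge2$, every deterministic $(r-1)$-cut method fails on some Lipschitz convex $\varphi$.*

**Proof:** (a) follows from Observation 2.2, Lemma 3.3 and Theorem 3.8(b). For (b) and (c), take an $r$-dimensional simplex in a flat of dimension $r$, and apply Theorem 4.2 and Theorem 4.4 with $\delta=0$. ♦

To make "independent of the dimension" precise, consider a family $\mathcal D$ of stabilizing terms, each on its own reflexive space. It is *equi-coercive* if $\sup_{\mathcal D}R_L<+\infty$ for every $L$, which is always the case for a single term. It is *$k$-rotund* if $\inf_{\mathcal D}\delta_k(\eta,L)>0$ for all $\eta,L>0$.

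We say that *$M$ cuts suffice uniformly* if for all $L,\varepsilon>0$ there is $N$ with the following property. Every $D\in\mathcal D$ has a deterministic $M$-cut method that reaches a gap at most $\varepsilon$ within $N$ iterations on every $L$-Lipschitz convex function.

**Theorem 4.6:** *for an equi-coercive family $\mathcal D$ and $M\ge1$,*

$$\mathcal D\text{ is }M\text{-rotund}\ \Longrightarrow\ M\text{ cuts suffice uniformly}\ \Longrightarrow\ \mathcal D\text{ is }(M+1)\text{-rotund}.$$

*In particular, some finite number of cuts suffices uniformly if and only if $\mathcal D$ is $k$-rotund for some $k$.*

**Proof:** the first implication is Theorem 3.8(a) with $R=\sup_{\mathcal D}R_L$.

For the second, suppose $\inf_{\mathcal D}\delta_{M+1}(\eta,L)=0$. Then the family contains $(M+1)$-dimensional simplices of volume at least $\eta$ and arbitrarily small excess, for slopes of norm at most $L$. By (2.1), one $\rho$ serves for all those of excess at most one. Theorem 4.4 shows that no $N$ works for the Lipschitz constant $L+1$ and $\varepsilon=\rho/16$. ♦

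The uncertainty of one cut disappears for vertex methods if the memory must also suffice for nearby terms.

**Theorem 4.7:** *a stabilizing term $D$ is $k$-rotund if and only if for all $L,\varepsilon>0$ there is $\theta>0$ with the following property. For each closed convex $D'$ with $D-\theta\le D'\le D$, some $k$-cut vertex method for $D'$ reaches a gap at most $\varepsilon$ on every $L$-Lipschitz convex function.*

**Proof:** we may restrict to $\theta\le1$. The excesses of $D$ and $D'$ differ by at most $\theta$ on their common domain. So the master solutions for $D'$ have norm at most $R_L$ by (2.1), and the modulus of $D'$ is at least $\delta_k-\theta$. If $D$ is $k$-rotund, Theorem 3.8(a) therefore applies to $D'$ once $\theta$ is small enough.

Conversely, suppose $\delta_k(\eta,L)=0$, and put $\rho=\rho(k,\eta,R_L)$. Given $\theta$, choose $z$ with $\|z\|\le L$ and a $k$-dimensional simplex $\Sigma$ of volume at least $\eta$ on which $e_z\le\theta/2$. By strong coercivity there is $\mu>0$ such that $\mu\operatorname{dist}(\cdot,\Sigma)\le e_z+\theta/2$ everywhere. Put

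$$D'(y)=zy-D^*(z)+\max\{e_z(y)-\theta,\ \mu\operatorname{dist}(y,\Sigma)-\theta/2\}.$$

Then $D-\theta\le D'\le D$, and the flat of $D'$ of slope $z$ is exactly $\Sigma$. By Theorem 4.2, on a suitable $(L+\sqrt k)$-Lipschitz function every $k$-cut vertex method for $D'$ has all gaps at least $\rho$. This $\rho$ does not depend on $\theta$. ♦

## 5. Extensions and special cases

Consider first squared norms. A norm is *$k$-uniformly rotund* [Su79] if, for unit vectors $x_0,\dots,x_k$, the volume $V(x_0,\dots,x_k)$ tends to zero uniformly as $\|x_0+\dots+x_k\|\to k+1$. For $k=1$ this is uniform convexity. Spaces with a $k$-uniformly rotund norm are superreflexive [Su79], and every superreflexive space has an equivalent uniformly convex norm [En72].

**Corollary 5.1:** *$D=\frac12\|\cdot\|^2$ is $k$-rotund if and only if the norm is $k$-uniformly rotund. Hence finitely many cuts suffice uniformly for $D$ if and only if the norm is $k$-uniformly rotund for some $k$. A reflexive space has an equivalent norm with this property if and only if it is superreflexive.*

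**Proof:** here

$$e_z(y)=\tfrac12(\|y\|-\|z\|)^2+(\|y\|\|z\|-zy).\tag{5.1}$$

Let unit vectors $x_p$ satisfy $\|\sum_px_p\|\ge k+1-\delta$, and let $z$ be a norm-one functional norming their sum. Then $e_z(x_p)=1-zx_p\le\delta$ for every $p$. So $k$-rotundity of $D$ implies $k$-uniform rotundity of the norm.

Conversely, suppose $\delta_k(\eta,L)=0$, and take a minimizing sequence along which $\|z\|\to s$. By (5.1), $\|y_p\|\to s$ and $zy_p\to s^2$. Also $s>0$, since the volumes are at least $\eta$. The unit vectors $x_p=y_p/\|y_p\|$ then satisfy $\|\sum_px_p\|\to k+1$, while their volumes have lower limit at least $\eta/s^k$. So the norm is not $k$-uniformly rotund.

The remaining claims follow from Theorem 4.6 and the two results quoted above. ♦

Every finite memory occurs with a polynomial iteration bound that does not depend on the dimension.

**Observation 5.2:** *let $\|y\|=\sum_{j=1}^m|y^j|$ and $D=\frac12\|\cdot\|^2$, as in Ex. 2.3. Vertex methods need exactly $m$ cuts. With $m$ cuts, $O(\varepsilon^{-2m^4-2m^3})$ iterations suffice on $L$-Lipschitz functions, with a constant depending only on $m$ and $L$.*

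**Proof:** the first claim is Theorem 4.5. For the second, let $s=\|z\|=\max_j|z^j|\le L$, and write $z^j=|z^j|\omega^j$ with unit vectors $\omega^j$. The set

$$\Sigma=\Big\{(\lambda_j\omega^j)_j:\ \lambda\ge0,\ \sum_j\lambda_j=s\Big\}$$

has dimension at most $m-1$. We show that $e_z(y)\le\delta$ implies $\operatorname{dist}(y,\Sigma)\le3\sqrt{2\delta}$.

By (5.1), $\|y\|$ differs from $s$ by at most $\sqrt{2\delta}$. If $s\le\sqrt{2\delta}$, the distance is at most $\|y\|+s\le3\sqrt{2\delta}$. Otherwise $\|y\|\le2s$. The numbers $b_j=s|y^j|-z^jy^j$ have sum at most $\delta$, and $b_j\ge\frac s2(|y^j|-\omega^jy^j)$. Hence

$$\sum_j\big|y^j-|y^j|\omega^j\big|\le\sum_j2\sqrt{|y^j|b_j/s}\le2\sqrt{\|y\|\delta/s}\le2\sqrt{2\delta}.$$

The point $(|y^j|\omega^j)_j$ is within $\sqrt{2\delta}$ of $\Sigma$, which proves the distance bound.

Any $m+1$ points of $\Sigma$ have zero volume, and $V$ is Lipschitz on balls. Therefore $\delta_m(\eta,L)\ge\min\{1,C\eta^2\}$ for some $C=C(m,L)>0$. Now apply Theorem 3.8(a). ♦

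Next we restore the Serious Steps. Let $X=\mathbb R^n$. As in [Fr98], let the strongly coercive terms $D_t$ be finite near $0$ and satisfy $D_t\ge D_t(0)=0$. With the current point at the origin, the usual descent test with parameter $m_1\in(0,1)$ reads

$$G_i\le(1-m_1)\big(\varphi(0)-\varphi_{\beta_i}(d_i)\big).\tag{5.2}$$

Run the loop of Figure 1 with $\tau_j=1/j$, and make a Serious Step, in place of stopping, whenever (5.2) holds. Restart the loop after each Serious Step and each change of $t$. Allow only finitely many changes of $t$ in any sequence of consecutive Null Steps.

**Corollary 5.3:** *let $\varphi$ be finite and convex, and let $r(D_t)<k$ for all $t$. In an infinite sequence of consecutive Null Steps, $v_i$ tends to the value of $\varphi$ at the current point. That point solves the stabilized problem, and it minimizes $\varphi$ if $D_t$ is differentiable at $0$.*

**Proof:** consider the run after the last restart. Since (5.2) fails and $D_t\ge0$, we have $G_i>(1-m_1)(\varphi(0)-v_i)\ge0$. Theorem 3.8(b) and the monotonicity of $v_i$ give $v_i\to\varphi(0)$. Thus $v^*=\varphi(0)$ and $0\in\partial\varphi(0)+\partial D_t(0)$. If $D_t$ is differentiable at $0$, then $\partial D_t(0)=\{0\}$. ♦

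This is the conclusion about Null Steps drawn in [Fr98, Lemma 3.12 and Corollary 3.13], now obtained with $k$ stored cuts.

The descent test does not in general remove the obstruction of §4. For fixed $t$ and the $L$-Lipschitz function of Theorem 4.2, we have $G_i\ge\rho$, while $\varphi(0)-\varphi_{\beta_i}(d_i)\le3LR_L$ as in (3.1). If $1-m_1<\rho/(3LR_L)$, a vertex method with $r(D_t)\ge1$ cuts never makes a Serious Step. Yet the current point is not optimal, because $\varphi(0)>v^*\ge\inf\varphi$.

Finally, let $\varphi(y)=\max\{cx+y(b-Ax):x\in C\}$ be a Lagrangean function on $\mathbb R^n$, with $C$ compact and convex and an oracle that returns a maximizer. Stored cuts correspond to points of $C$. By Lemma 1.2, $v(\beta)$ is the maximum of

$$cx-D^*(Ax-b)$$

over the convex hull of the stored points. Figure 1 is then a restricted simplicial decomposition for a nondifferentiable objective. By Theorem 4.5(a), its values converge to the maximum over $C$ with $r+1$ stored points whenever all subdifferentials of $D^*$ have dimension at most $r$.

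## 6. Conclusions

Between the single aggregate cut of the quadratic method and an unbounded Bundle lies a full scale of memory requirements. The place of a strongly coercive stabilizing term on this scale is set by the dimension of its flats or, when uniform bounds are wanted, by its rotundity. One strategy covers the whole scale: keep the nearly active cuts, and aggregate when there are too many.

Two questions remain open. When ties may be broken at will, we have located the least memory only between $r(D)$ and $r(D)+1$. Also, the exponents in Theorem 3.8 come from a crude packing argument, and the true rate of $k$-cut methods for $k\ge2$ is unknown.
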